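# Pressure-robust optimal control of smooth Navier–Stokes flows at arbitrarily small viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves viscosity-robust error estimates for distributed optimal control of the time-dependent Navier–Stokes equations with no-slip walls, on Lipschitz polytopes in dimension $d=2,3$ and without control constraints. The discretization is in space only, by stabilized Scott–Vogelius elements of degree $k\ge d$ on quasi-uniform meshes of size $h$. Let the control mesh size be a sufficiently large fixed multiple of $\delta=h^{(2k+1)/(2k+2)}$. Then every smooth stationary point satisfying the standard second-order sufficient condition is approximated by discrete local minimizers with error $O((\nu+h)^{1/2}h^k)$. The constant and the admissible range of $h$ are independent of the pressures. They depend on the viscosity $\nu$ only through the coercivity constant and Sobolev norms of state and adjoint.

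The scale $\delta$ cannot be reduced in general. In a smooth example with velocity-scaled stabilization, no discrete local minimizer is closer than $c\,h^{1+d/2}$ once the control mesh size and $\sqrt\nu$ are both small compared with $\delta$. This includes the variational discretization.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope, let $I=(0,T)$ and $0<\nu\le1$. The Navier–Stokes equations with no-slip walls ask for a velocity $u(t)\in V^0:=\{\varphi\in H^1_0(\Omega)^d:\operatorname{div}\varphi=0\}$ with
$$
(\partial_tu,\varphi)+\nu(\nabla u,\nabla\varphi)+c(u,u,\varphi)=(f,\varphi)\qquad\forall\varphi\in V^0,
$$
where $c(u,v,\varphi):=((u\cdot\nabla)v,\varphi)$. Suitably stabilized divergence-free elements of degree $k$ achieve
$$
\max_t\|u(t)-u_h(t)\|_{L^2(\Omega)}\le C\,(\nu+h)^{1/2}h^k. \tag{1.1}
$$
The constant involves Sobolev norms of $u$, but neither the pressure nor negative powers of $\nu$. Such estimates are called pressure-robust and Reynolds-semi-robust, see [1, 2, 9, 10, 18].

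The question studied here is whether (1.1) carries over to the optimization problem
$$
\begin{aligned}
\min_{q\in Q}\ &\frac12\int_I\|\chi_O(u-u^d)\|^2_{L^2(\Omega)}\,dt+\frac\beta2\|u(T)-u^T\|_{L^2(\Omega)}^2+\frac\alpha2\|q\|_Q^2\\
\text{s.t. }\ &(\partial_tu,\varphi)+\nu(\nabla u,\nabla\varphi)+c(u,u,\varphi)=(f+\chi_Cq,\varphi)\quad\forall\varphi\in V^0,\qquad u(0)=u_0 .
\end{aligned}\tag{P}
$$
Here $Q=L^2(I\times\Omega)^d$, and the weights $\chi_C,\chi_O$ describe where the flow is controlled and observed.

For stationary Stokes control, Merdon and Wollner [15] obtained estimates free of both the state and the adjoint pressure. They use Hinze's variational discretization [13], in which the control is not discretized explicitly. Neutsch and Wollner [17] transferred the scheme to stationary Navier–Stokes control and tested it numerically. Error estimates for time-dependent Navier–Stokes control at fixed viscosity are due to Deckelnick and Hinze [7] and to Casas and Chrysafinos [6]. We are not aware of a published analogue of (1.1) for (P).

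The obstacle is that (P) is not convex, so a second-order condition must be passed on to the discrete problem. At fixed viscosity the linearized solution operator is compact, and its discretization converges in operator norm. This convergence is not uniform in $\nu$. The optimizer can excite short waves which persist in the true flow but are removed for free by numerical dissipation.

We show that the relevant length is $\delta=h^{(2k+1)/(2k+2)}$. Let the controls be piecewise polynomials of degree $k$ on a mesh of size $h_c$, with $h_c=0$ for the variational discretization. For the spatial semi-discretization of Section 3 on quasi-uniform meshes, the results are as follows.

* If $h_c+\sqrt\nu$ is large compared with $\delta$, the standard second-order condition at a smooth stationary point passes to the discrete problem. Since $\delta^{k+1}=h^{k+1/2}$, a large fixed ratio $h_c/\delta$ costs no order of accuracy. Then (1.1) holds for control, state and adjoint and for all $\nu\in(0,1]$ (Theorem 3.1). No smallness of the adjoint or of $T$ is assumed.
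* If $h_c+\sqrt\nu$ is small compared with $\delta$, the conclusion can fail. On every domain there is a smooth example in which, with the stabilization scaled by the velocity, all discrete local minimizers have error at least $c\,h^{1+d/2}$, however large $k$ is (Theorem 3.3).

As in (1.1), robustness refers to the constants. Norms of the exact solution enter the estimate and may themselves depend on $\nu$, for instance through boundary layers.

Coarsening the control space is a classical remedy in the numerical controllability of the wave equation, due to Glowinski [11], see also [20]. Here it is used to preserve the convexity of a nonlinear problem near a minimizer. The main tool is a viscosity-uniform error estimate for the linearized equations with rough forces (Theorem 4.1). Exponents of its type are known for difference approximations of transport equations [4]. The present proof has to handle the pressure and the wall layers without $H^2$-regularity of the Stokes operator.

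Section 2 states the optimality conditions. Section 3 introduces the discretization and the main results, and reduces them to a linear question. Section 4 answers that question, and Section 5 constructs the example.

## 2. Canonical Navier–Stokes optimization problem

We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_I$ for the norms of $L^2(\Omega)$, $L^\infty(\Omega)$ and $L^2(I\times\Omega)$. Further, $|\cdot|_m$ is the $H^m(\Omega)$-seminorm and $\|v\|_{\max}:=\max_t\|v(t)\|$. The closure $X_0$ of $V^0$ in $L^2(\Omega)^d$ consists of the fields whose extension by zero is divergence-free in $\mathbb R^d$. The orthogonal projector onto $X_0$ is $\mathbb P$.

Fix an integer $k\ge d$. The data satisfy $\alpha>0$, $\beta\ge0$, $f,u^d\in Q$, $u^T\in L^2(\Omega)^d$, $u_0\in V^0$, $\chi_O\in L^\infty(\Omega)$ and $\chi_C\in W^{k+1,\infty}(\Omega)$. A stationary point of (P) is a triple $(q,u,z)$ that satisfies the state equation and
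$$
\begin{aligned}
-(\partial_tz,\varphi)+\nu(\nabla\varphi,\nabla z)+c(u,\varphi,z)+c(\varphi,u,z)&=(\chi_O^2(u-u^d),\varphi)\quad\forall\varphi\in V^0,\\
z(T)=\beta\,\mathbb P(u(T)-u^T),\qquad \alpha q+\chi_Cz&=0 .
\end{aligned}\tag{2.1}
$$
We consider a stationary point with the following regularity.

**(A1)** It holds $u,z\in H^1(I;X_0)\cap L^2(I;V^0)$ and, for almost every $t$,
$$\|u(t)\|_{H^{k+1}}+\|z(t)\|_{H^{k+1}}+\|u(t)\|_{W^{2,\infty}}\le R.$$

In particular $\nabla z$ is bounded, because $k>d/2$. For $g\in Q$, let $v=Sg$ solve the linearized equation
$$
(\partial_tv,\varphi)+\nu(\nabla v,\nabla\varphi)+c(u,v,\varphi)+c(v,u,\varphi)=(g,\varphi)\quad\forall\varphi\in V^0,\qquad v(0)=0 .\tag{2.2}
$$
The second derivative of the Lagrangian with respect to the state is
$$
\mathcal M(v):=\|\chi_Ov\|_I^2+\beta\|v(T)\|^2+2\int_Ic(v,z,v)\,dt .
$$
The second assumption is the usual second-order sufficient condition.

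**(A2)** There is $\kappa>0$ with $\alpha\|r\|_I^2+\mathcal M(S\chi_Cr)\ge\kappa\|r\|_I^2$ for all $r\in Q$.

## 3. Discretization and a priori estimates

### 3.1. Preliminaries

Let $\mathcal T_h$ be the barycentric refinement of a shape-regular, quasi-uniform simplicial macro mesh of size $h\le1$. Let $V_h\subset H_0^1(\Omega)^d$ consist of the continuous piecewise polynomials of degree $k$. The discretely divergence-free space of the Scott–Vogelius pair is $V_h^0=V_h\cap V^0$, and $P_h$ is the $L^2$-projector onto it. Elementwise derivatives are written $\nabla_h$. With jumps across the interior faces $F$, set
$$
\begin{aligned}
s_h(v,\varphi)&:=\sum_F\sum_{i=1}^kh^{2i}\big([\nabla^iv],[\nabla^i\varphi]\big)_F,\\
a_h(v,\varphi)&:=\nu(\nabla v,\nabla\varphi)+\sigma(t)\,s_h(v,\varphi),\\
b_h(v,\varphi)&:=a_h(v,\varphi)+c(u,v,\varphi)+c(v,u,\varphi).
\end{aligned}
$$
The form $s_h$ is a continuous interior penalty, cf. [1, 5, 10]. It vanishes if one argument lies in $H^{k+1}(\Omega)^d$.

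**(A3)** The weight $\sigma$ is a prescribed measurable function with $\|u(t)\|_\infty\le R\,\sigma(t)$ and $\sigma(t)\le R$.

For $R$ large enough, this admits $\sigma=1$. It also admits the velocity scaling $\sigma(t)=\sigma_0+\|u(t)\|_\infty$ with a safeguard $0\le\sigma_0\le1$.

Constants hidden in $\lesssim$ depend only on $\Omega,T,k,\alpha,\beta,\chi_C,\chi_O,R$ and the regularity of the meshes. For example,
$$
|\mathcal M(v)-\mathcal M(w)|\lesssim\|v-w\|_{\max}\big(\|v\|_{\max}+\|w\|_{\max}\big).\tag{3.1}
$$
Errors are measured by
$$
\|v\|_h^2:=\|v\|^2+a_h(v,v),\qquad |||v|||^2:=\|v\|_{\max}^2+\int_Ia_h(v,v)\,dt .
$$
Since $b_h(v,v)=a_h(v,v)+c(v,u,v)$, the inequalities of Young and Gronwall show for $v\in H^1(I;V_h^0)$ that
$$
(\partial_tv,v)+b_h(v,v)\lesssim(G+\|v\|)\|v\|_h\ \text{ on }I\quad\Longrightarrow\quad|||v|||\lesssim\|v(0)\|+\|G\|_{L^2(I)} .\tag{3.2}
$$
The same holds with time reversed. The discrete counterpart $v=S_hg\in H^1(I;V_h^0)$ of (2.2) is defined by
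$$
(\partial_tv,\varphi)+b_h(v,\varphi)=(g,\varphi)\quad\forall\varphi\in V_h^0,\qquad v(0)=0.
$$
The energy estimates give $\|Sg\|_{\max}+|||S_hg|||\lesssim\|g\|_I$.

Three scales occur below:
$$
\delta:=h^{\frac{2k+1}{2k+2}},\qquad\varepsilon:=(\nu+h)^{1/2}h^k,\qquad\rho:=(h+\sqrt\nu)\,h^{d/2}.
$$
From $k\ge d\ge2$ and inverse estimates one obtains
$$
\varepsilon\le h^{1/2}\rho,\qquad\|\nabla\varphi\|_\infty\lesssim h^{-d/2}\|\nabla\varphi\|\lesssim\rho^{-1}\|\varphi\|_h\quad\forall\varphi\in V_h .\tag{3.3}
$$

Two known tools are needed.

**(T1)** [12, Theorem 3.1]. Let $p$ be piecewise polynomial of degree $k-1$ on a refined macro simplex $K$, with mean zero. Then $p=\operatorname{div}w$ for some $w\in V_h$ supported in $K$ with $\|\nabla w\|\lesssim\|p\|_{L^2(K)}$.

**(T2)** [14]. For every piecewise polynomial $y$ of degree $k$ there is a continuous one, $Ey$, with
$$\|y-Ey\|^2+h^2\|\nabla_h(y-Ey)\|^2\lesssim h\sum_F\|[y]\|_F^2.$$
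If $y$ vanishes on the boundary faces, $Ey$ can be chosen to vanish on $\partial\Omega$.

### 3.2. The discrete problem and the main results

The discrete state $\tilde u_h\in H^1(I;V_h^0)$ of a control $\tilde q\in Q$ solves
$$
(\partial_t\tilde u_h,\varphi)+a_h(\tilde u_h,\varphi)+c(\tilde u_h,\tilde u_h,\varphi)=(f+\chi_C\tilde q,\varphi)\quad\forall\varphi\in V_h^0,\qquad\tilde u_h(0)=P_hu_0 .
$$
By the energy estimate, this ordinary differential equation has a global solution, and it depends smoothly on $\tilde q$. Let $j_h(\tilde q)$ be the cost in (P) evaluated at $(\tilde q,\tilde u_h)$. Its gradient in $Q$ is $\alpha\tilde q+\chi_C\tilde z_h$, where $\tilde z_h(T)=\beta P_h(\tilde u_h(T)-u^T)$ and
$$
-(\partial_t\tilde z_h,\varphi)+a_h(\varphi,\tilde z_h)+c(\tilde u_h,\varphi,\tilde z_h)+c(\varphi,\tilde u_h,\tilde z_h)=(\chi_O^2(\tilde u_h-u^d),\varphi)\quad\forall\varphi\in V_h^0 .
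$$

For $h_c>0$, take a second shape-regular, quasi-uniform simplicial mesh of $\Omega$ of size $h_c$. Let $Q_c\subset Q$ consist of the controls that are, at almost every time, discontinuous piecewise polynomials of degree $k$ on it. For $h_c=0$ put $Q_c=Q$. The orthogonal projector onto $Q_c$ is $\pi_c$. The discrete problem is to minimize $j_h$ over $Q_c$.

**Theorem 3.1 (A priori error estimate).** Assume (A1)–(A3). There are $\Lambda,\theta,h_0>0$, depending only on $\kappa$ and the quantities admitted in $\lesssim$, with the following property. Let $h\le h_0$ and
$$
h_c+\sqrt\nu\ge\Lambda\delta,\qquad\|q-\pi_cq\|_I\le\theta^2\rho .\tag{3.4}
$$
Then $j_h|_{Q_c}$ has exactly one stationary point $q_h$ with $\|q-q_h\|_I\le\theta\rho$. It is a strict local minimizer, and with its state $u_h$ and adjoint $z_h$ it satisfies
$$
\|q-q_h\|_I+|||u-u_h|||+|||z-z_h|||\lesssim(1+\kappa^{-1})\big(\varepsilon+\|q-\pi_cq\|_I\big).\tag{3.5}
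$$
In particular, the error is $O((\nu+h)^{1/2}h^k)$ in each of the following cases:

(a) $\Lambda\delta\le h_c\le\Lambda'\delta$ and $\nu\in(0,1]$ is arbitrary. Here $h_0$ and the constant also depend on $\Lambda'$.

(b) $h_c=0$ and $\nu\ge\Lambda^2h^{2-1/(k+1)}$.

**Remark 3.2.** Adding gradient fields to $f$, $\chi_O^2u^d$ or $u^T$ changes $j_h$ only by a constant. The method is therefore fully pressure-robust in the sense of [15]. The coarsening in (a) grows slowly, since $\delta/h=h^{-1/(2k+2)}$.

**Theorem 3.3 (Sharpness of the scale $\delta$).** For every $\Omega$ and $k\ge d$ there are $T>1$, $\alpha,\beta>0$ and smooth data, with $\chi_C=\chi_O=1$, such that the following holds.

(a) Problem (P) has a smooth stationary point $(q,u,z)$ that does not depend on $\nu$. It satisfies (A1) and (A2) for all $\nu\in(0,1]$ with fixed $R$ and $\kappa$, and $u=0$ for $t\le1$.

(b) There are $\lambda,\theta,h_0>0$, depending only on this problem and the regularity of the meshes, with the following property. Suppose that $\sigma$ satisfies (A3), that $\sigma\le\lambda$ on $(0,1)$, and that
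$$
h\le h_0,\qquad h_c+\sqrt\nu\le\lambda\delta .
$$
Then every local minimizer $q_h$ of $j_h$ on $Q_c$ satisfies $\|q-q_h\|_I>\theta\rho\ge\theta h^{1+d/2}$.

**Remark 3.4.** Part (b) covers $\sigma(t)=\sigma_0+\|u(t)\|_\infty$ with $0\le\sigma_0\le\lambda$. Hence $\delta$ in Theorem 3.1 cannot be replaced by any $o(\delta)$. No failure is claimed for other weights, such as $\sigma=1$.

### 3.3. Consistency and the discrete Hessian

The first lemma adapts the orthogonality argument for interior penalties from [5] to divergence-free spaces, cf. [1, 10].

**Lemma 3.5 (Consistency).** Assume (A1) and (A3). For $w\in V^0\cap H^{k+1}(\Omega)^d$, $\eta:=w-P_hw$ and $\varphi\in V_h^0$, it holds
$$
\|\eta\|+h\|\nabla\eta\|+h^{1/2}s_h(\eta,\eta)^{1/2}+h^{1+d/2}\|\nabla\eta\|_\infty\lesssim h^{k+1}|w|_{k+1},\tag{3.6}
$$
$$
|b_h(\eta,\varphi)|+|b_h(\varphi,\eta)|\lesssim\varepsilon\,|w|_{k+1}\|\varphi\|_h .\tag{3.7}
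$$

*Proof.* We first show, for piecewise $H^1$ fields $y\in X_0$ and any $y_h\in V_h$, that
$$
\|y-P_hy\|\lesssim\|y-y_h\|+h\|\nabla_h(y-y_h)\|=:D .\tag{3.8}
$$
Since $k\ge d$, the space $V_h$ contains the normal face bubbles of the macro mesh. Choose a combination $y_1$ of them such that $y_h+y_1$ and $y$ have the same flux through every macro face. The trace inequality gives $\|y_1\|+h\|\nabla y_1\|\lesssim D$. Now $\operatorname{div}(y_h+y_1)$ has mean zero on each macro simplex and norm $\lesssim D/h$. By (T1) and the local Friedrichs inequality there is $y_2\in V_h$ with $\|y_2\|\lesssim D$ and $y_h+y_1+y_2\in V_h^0$. This proves (3.8).

Taking the Lagrange interpolant in (3.8) bounds $\|\eta\|$. The rest of (3.6) follows by comparison with that interpolant, using inverse and trace inequalities.

For (3.7), introduce the Lie derivative
$$
\mathcal L\varphi:=(u\cdot\nabla)\varphi-(\varphi\cdot\nabla)u .
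$$
It maps $V^0$ into $X_0$, because integration by parts gives $(\mathcal L\varphi,\nabla\psi)=0$ for all $\psi\in C^\infty(\bar\Omega)$.

Let $u_1$ be the piecewise affine interpolant of $u$. The field $y':=(u_1\cdot\nabla)\varphi$ is piecewise of degree $k$ and vanishes on the boundary faces. By (A1) and inverse estimates,
$$\|\mathcal L\varphi-y'\|+h\|\nabla_h(\mathcal L\varphi-y')\|\lesssim\|\varphi\|.$$
Apply (3.8) with $y=\mathcal L\varphi$ and $y_h=Ey'$. Then (T2) and (A3) yield
$$
\|(1-P_h)\mathcal L\varphi\|\lesssim\|\varphi\|+h^{-1/2}\|u\|_\infty\, s_h(\varphi,\varphi)^{1/2}\lesssim h^{-1/2}\|\varphi\|_h .
$$
As $\eta$ is orthogonal to $V_h^0$, it follows that
$$
|c(u,\eta,\varphi)|=|c(u,\varphi,\eta)|=|((1-P_h)\mathcal L\varphi,\eta)+c(\varphi,u,\eta)|\lesssim h^{k+1/2}|w|_{k+1}\|\varphi\|_h .
$$
The other terms in (3.7) are bounded directly by (3.6). ∎

**Lemma 3.6 (Reduction to the linearized equation).** Assume (A1) and (A3), and let $D:=\|\tilde q-q\|_I\le\rho$. Then
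$$
|||u-\tilde u_h|||+|||z-\tilde z_h|||\lesssim\varepsilon+D,\tag{3.9}
$$
$$
\big|j_h''(\tilde q)[r,r]-\alpha\|r\|_I^2-\mathcal M(S_h\chi_Cr)\big|\lesssim(h^{1/2}+D/\rho)\|r\|_I^2\qquad\forall r\in Q .\tag{3.10}
$$

*Proof.* Write $e:=\tilde u_h-u=e_h-\eta$ with $\eta=u-P_hu$. Then $e_h(0)=0$ and, for $\varphi\in V_h^0$,
$$
(\partial_te_h,\varphi)+b_h(e_h,\varphi)=(\chi_C(\tilde q-q),\varphi)+b_h(\eta,\varphi)-c(e,e,\varphi).
$$
By (3.6), $|c(e,e,e_h)|=|c(e,\eta,e_h)|\lesssim(\|e_h\|+\varepsilon)\|e_h\|$. Thus (3.7) and (3.2) give $|||e|||\lesssim\varepsilon+D\lesssim\rho$.

The adjoint error $y_h:=\tilde z_h-P_hz$ satisfies $y_h(T)=\beta P_he(T)$ and
$$
-(\partial_ty_h,\varphi)+b_h(\varphi,y_h)=(\chi_O^2e,\varphi)+b_h(\varphi,z-P_hz)+c(e,\tilde z_h,\varphi)+c(\varphi,\tilde z_h,e).
$$
By (3.3) and (3.6),
$$
\|\nabla(\tilde z_h-z)\|_\infty\lesssim h+\rho^{-1}\|y_h\|_h .\tag{3.11}
$$
Since $\|e\|\lesssim\rho$, the last two terms of the adjoint error equation are $\lesssim(\|e\|+\|y_h\|)\|y_h\|_h$ for $\varphi=y_h$. So (3.2), backward in time, gives $|||y_h|||\lesssim\varepsilon+D$. This proves (3.9).

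The derivative $v$ of $\tilde u_h$ in direction $r$ solves $v(0)=0$ and
$$
(\partial_tv,\varphi)+b_h(v,\varphi)=(\chi_Cr,\varphi)+c(e,\varphi,v)+c(v,\varphi,e).
$$
The last two terms are $\lesssim\rho^{-1}\|e\|\|v\|\|\varphi\|_h$. Applying (3.2) first to $v$ and then to $v-S_h\chi_Cr$ yields
$$
\|v\|_{\max}\lesssim\|r\|_I,\qquad\|v-S_h\chi_Cr\|_{\max}\lesssim\rho^{-1}(\varepsilon+D)\|r\|_I .
$$
Differentiating the discrete state equation twice and testing with $\tilde z_h$ shows
$$
j_h''(\tilde q)[r,r]=\alpha\|r\|_I^2+\mathcal M(v)+2\int_Ic(v,\tilde z_h-z,v)\,dt .
$$
Now (3.10) follows from (3.1), (3.11) and (3.3). ∎

## 4. Analysis of the linearized equation with rough forces

It remains to compare $S_h$ with $S$ in operator norm on $Q_c$. No regularity of the linearized solution may be assumed here, since the direction $r$ is arbitrary. Assumptions (A1) and (A3) hold throughout this section.

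**Theorem 4.1 (Error estimate for rough forces).** For $h$ below a threshold depending only on $\Omega$ and $k$, and for all $\nu\in(0,1]$ and $g\in Q$, it holds
$$
\|Sg-S_hg\|_{\max}\lesssim\delta^{1/3}\,\Gamma(g),\qquad\Gamma(g):=\min\big\{\|g\|_{L^2(I;H^{1/3}(\Omega))},\ \nu^{-1/6}\|g\|_I\big\}.
$$

Two lemmas prepare the proof. Let $X_1:=V^0$ with norm $\|\nabla\cdot\|$, and let $X_{1/3}:=(X_0,X_1)_{1/3,2}$ be the real interpolation space [3]. The Stokes operator $A$ in $X_0$ is given by $(Av,\varphi)=(\nabla v,\nabla\varphi)$ for all $\varphi\in V^0$.

The mollifier below is of the type constructed by Ern and Guermond [8]. The variation argument for (4.3) and (4.6) follows Savaré [19]. The bound (4.4) is known, see [16], and a proof is included because it is short.

**Lemma 4.2 (Divergence-free mollification).** There are $\tau_0=\tau_0(\Omega)>0$ and linear operators $M=M_\tau$ on $L^2(\Omega)^d$, $0<\tau\le\tau_0$, that map $X_0$ into $V^0\cap C^\infty(\bar\Omega)^d$ and have the following properties. For $\gamma\in\{0,\frac13,1\}$, $1\le m\le k+1$ and $v\in V^0$,
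$$
\|v-Mv\|+\tau^m|Mv|_m+\|\mathcal LMv-M\mathcal Lv\|\lesssim\tau^\gamma\|v\|_{X_\gamma}.\tag{4.1}
$$
For $g\in L^2(\Omega)^d$, $\varphi\in H^1(\Omega)^d$ and $v\in D(A)$,
$$
|(g-Mg,\varphi)|\lesssim\|g\|\min\{\|\varphi\|,\tau\|\varphi\|_{H^1}\},\tag{4.2}
$$
$$
\|\nabla(v-Mv)\|^2\lesssim\min\{\|\nabla v\|^2,\ \tau\|\nabla v\|\|Av\|\}.\tag{4.3}
$$
Moreover,
$$
\|\mathbb Pg\|_{X_{1/3}}\lesssim\|g\|_{H^{1/3}(\Omega)} .\tag{4.4}
$$

*Proof.* Since $\Omega$ is Lipschitz, there is $\xi\in C_c^\infty(\mathbb R^d)^d$ such that, for small $\tau$ and $|y|\le1$, the diffeomorphisms
$$
\Psi_y(x):=x+\tau(\xi(x)+y)
$$
map $\mathbb R^d\setminus\Omega$ into itself. One takes a large multiple of the field obtained by joining the local exterior cone axes with a partition of unity, cf. [8].

The adjugate $\mathcal G$ of $D\Psi_y$ does not depend on $y$, and $\mathcal G-\mathrm{Id}$ is $O(\tau)$ together with each of its derivatives. Extend fields by zero and set
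$$
T_yv:=\mathcal G\,(v\circ\Psi_y),\qquad Mv:=\int\omega(y)\,T_yv\,dy,
$$
where $\omega$ is a smooth probability density with compact support in the unit ball. The Piola transform $T_yv$ vanishes outside $\Omega$ and is divergence-free if $v$ is. So $T_y$ maps $X_0$ and $X_1$ into themselves with norm at most $1+C\tau$. Also $\|v-T_yv\|\lesssim\tau\|\nabla v\|$ for $v\in H_0^1(\Omega)^d$.

If $\bar\varphi\in H^1(\mathbb R^d)^d$ is a bounded extension of $\varphi$, then
$$(T_yg,\varphi)=\big(g,(D\Psi_y^{-\top}\bar\varphi)\circ\Psi_y^{-1}\big).$$
This proves (4.2) for each $T_y$, and hence for $M$.

Since $Mv$ is a standard mollification composed with $\Psi_0$ and multiplied by $\mathcal G$, the first two terms of (4.1) obey the claimed bounds for $\gamma=0,1$. For the third term, note that the zero extension of $u$ is Lipschitz and that
$$
(u\cdot\nabla)T_yv-T_y\big((u\cdot\nabla)v\big)=\big((u\cdot\nabla)\mathcal G\big)(v\circ\Psi_y)+\mathcal G\,\big((\nabla v)\circ\Psi_y\big)\,\zeta,
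$$
where $\zeta:=D\Psi_y\,u-u\circ\Psi_y$ satisfies $|\zeta|+|\nabla_y\zeta|\lesssim\tau$. The $\omega$-average of this expression has norm $\lesssim\tau\|\nabla v\|$. It also has norm $\lesssim\|v\|$: as in Friedrichs' lemma, write $(\nabla v)\circ\Psi_y=\tau^{-1}\nabla_y(v\circ\Psi_y)$ and integrate by parts in $y$.

The remaining part of the commutator is, up to sign,
$$((Mv-v)\cdot\nabla)u+(1-M)\big((v\cdot\nabla)u\big).$$
It satisfies the same two bounds because $(v\cdot\nabla)u\in H_0^1(\Omega)^d$. Density and interpolation give (4.1) for $\gamma=\frac13$.

For $v\in D(A)$,
$$
\|\nabla(v-T_yv)\|^2=\|\nabla T_yv\|^2-\|\nabla v\|^2+2(Av,v-T_yv)\lesssim\tau\|\nabla v\|\|Av\|.
$$
Together with the boundedness of $T_y$ on $X_1$, this gives (4.3).

Similarly, for $g\in H^1(\Omega)^d$ and $v=\mathbb Pg$, estimate (4.2) for $T_y$ yields
$$
\|v-T_yv\|^2=\|T_yv\|^2-\|v\|^2+2(g,v-T_yv)\lesssim\tau\|g\|\|g\|_{H^1}.
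$$
Because $\int\nabla\omega=0$, we have $\tau\|\nabla Mv\|\lesssim\tau\|v\|+\sup_y\|v-T_yv\|$. Therefore
$$\|v-Mv\|+\tau\|\nabla Mv\|\lesssim\big(\tau\|g\|\|g\|_{H^1}\big)^{1/2}.$$
This shows that $\mathbb P$ maps $(L^2,H^1)_{1/2,1}$ boundedly into $(X_0,X_1)_{1/2,\infty}$. Interpolation with $\mathbb P:L^2\to X_0$ and the reiteration theorem [3, Section 3.5] give (4.4). ∎

**Lemma 4.3 (Viscosity-uniform regularity).** Let $v=Sg$, and set
$$g_0:=\mathbb P\big(g-2(v\cdot\nabla)u\big),\qquad n(v):=\sqrt\nu\|\nabla v\|+\nu\|Av\|.$$
Then $\sqrt\nu\,\|\nabla v\|_{\max}\lesssim\|g\|_I$ and, for $\gamma\in\{0,\frac13\}$,
$$
\max_t\|v\|_{X_\gamma}+\|g_0\|_{L^2(I;X_\gamma)}+\nu^{-\gamma/2}\|n(v)\|_{L^2(I)}\lesssim\|g\|_{L^2(I;H^\gamma(\Omega))} .\tag{4.5}
$$

*Proof.* The key estimate is
$$
|(\mathcal Lw,Aw)|\lesssim\|\nabla w\|^2\qquad\forall w\in D(A).\tag{4.6}
$$
To prove it, freeze $t$ and let $\Phi_\tau$ be the flow of $u(t)$. As $u(t)$ vanishes on $\partial\Omega$, the flow maps $\Omega$ onto itself. It preserves volume, and $D\Phi_\tau-\mathrm{Id}=O(\tau)$ in $W^{1,\infty}(\Omega)$ by (A1).

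Hence $w_\tau:=D\Phi_\tau^{-1}(w\circ\Phi_\tau)$ lies in $V^0$ and satisfies $\|\nabla w_\tau\|\le(1+C|\tau|)\|\nabla w\|$. Moreover, $(w_\tau-w)/\tau\to\mathcal Lw$ in $L^2$. Now
$$
2(Aw,w_\tau-w)\le\|\nabla w_\tau\|^2-\|\nabla w\|^2\lesssim|\tau|\|\nabla w\|^2 .
$$
Dividing by $|\tau|$ and letting $\tau\to0$ from both sides gives (4.6).

Next consider, for arbitrary $g_1\in L^2(I;X_0)$, the problem
$$
\partial_tw+\nu Aw+\mathcal Lw=g_1,\qquad w(0)=0 .
$$
Its weak solution has $\mathcal Lw\in L^2(I;X_0)$. Maximal $L^2$-regularity of the self-adjoint operator $A$ then gives $w\in H^1(I;X_0)\cap L^2(I;D(A))\subset C(\bar I;X_1)$. Testing with $w$ and $Aw$ and using (4.6) yields
$$
\begin{aligned}
\tfrac{d}{dt}\|w\|^2+2\nu\|\nabla w\|^2&\le C\|w\|^2+2(g_1,w),\\
\tfrac{d}{dt}\|\nabla w\|^2+2\nu\|Aw\|^2&\le C\|\nabla w\|^2+2(g_1,Aw).
\end{aligned}
$$
Multiply the second line by $\nu$, add the first, and apply the inequalities of Young and Gronwall. This gives $\sqrt\nu\|\nabla w\|_{\max}\lesssim\|g_1\|_I$ and the case $\gamma=0$ of
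$$
\|w(t)\|_{X_\gamma}+\nu^{-\gamma/2}\|n(w)\|_{L^2(0,t)}\lesssim\|g_1\|_{L^2(0,t;X_\gamma)} .\tag{4.7}
$$
For $g_1\in L^2(I;X_1)$, the second line with $(g_1,Aw)=(\nabla g_1,\nabla w)$ gives the case $\gamma=1$. Interpolation gives $\gamma=\frac13$.

By (2.2), $v$ solves this problem with $g_1=g_0$. By (4.4) and (A1), $\|g_0\|_{X_\gamma}\lesssim\|g\|_{H^\gamma}+\|v\|_{X_\gamma}$ for $\gamma\in\{0,\frac13\}$. The claims follow from (4.7) and Gronwall's inequality. ∎

*Proof of Theorem 4.1.* Let $v=Sg$. Lemma 4.3 and $\|v\|_{X_{1/3}}\lesssim\|v\|^{2/3}\|\nabla v\|^{1/3}$ give
$$
\max_t\|v\|_{X_{1/3}}+\nu^{-1/6}\|n(v)\|_{L^2(I)}\lesssim\Gamma(g).\tag{4.8}
$$
Let $h$ be so small that $\delta\le\tau_0$. Set $M=M_\delta$ and $w:=Mv$. Then $s_h(w,\cdot)=0$ and $\partial_tw=M(g_0-\nu Av-\mathcal Lv)$. For $\varphi\in V_h^0$, the residual $\mathcal R(\varphi):=(\partial_tw,\varphi)+b_h(w,\varphi)-(g,\varphi)$ therefore equals
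$$
\begin{aligned}
\mathcal R(\varphi)={}&\big(\mathcal Lw-M\mathcal Lv+2((w-v)\cdot\nabla)u,\varphi\big)\\
&+\nu(\nabla(w-v),\nabla\varphi)+\nu(Av-MAv,\varphi)\\
&+(Mg_0-g_0,\varphi).
\end{aligned}
$$
By (4.1), the first line is $\lesssim\delta^{1/3}\|v\|_{X_{1/3}}\|\varphi\|$. By (4.3) and (4.2), the second line is
$$
\lesssim\min\{1,(\delta/\sqrt\nu)^{1/2}\}\,n(v)\|\varphi\|_h\le\delta^{1/3}\nu^{-1/6}n(v)\|\varphi\|_h .
$$
The third line is $\lesssim\delta^{1/3}\|g_0\|_{X_{1/3}}\|\varphi\|$ by (4.1) and density. It is also $\lesssim\delta^{1/3}\nu^{-1/6}\|g_0\|\|\varphi\|_h$ by (4.2). In view of (4.5) and (4.8), this shows
$$|\mathcal R(\varphi)|\le G\|\varphi\|_h\qquad\text{with}\quad\|G\|_{L^2(I)}\lesssim\delta^{1/3}\Gamma(g).$$

The function $e:=P_hw-S_hg$ satisfies $e(0)=0$ and
$$
(\partial_te,\varphi)+b_h(e,\varphi)=\mathcal R(\varphi)-b_h(w-P_hw,\varphi).
$$
By (3.7), the last term is $\lesssim\varepsilon|w|_{k+1}\|\varphi\|_h$. The definition of $\delta$ gives $h^{k+1/2}=\delta^{k+1}$ and $(h/\delta)^k=\delta^{k/(2k+1)}\le\delta^{1/3}$. So (4.1), with $\gamma=\frac13$ and with $\gamma=1$, yields
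$$
\varepsilon|w|_{k+1}\le\delta^{k+1}|w|_{k+1}+\sqrt\nu\,h^k|w|_{k+1}\lesssim\delta^{1/3}\big(\|v\|_{X_{1/3}}+n(v)\big).
$$
Now (3.2) and (4.8) give $\|e\|_{\max}\lesssim\delta^{1/3}\Gamma(g)$. The proof is completed by
$$\|v-P_hw\|\lesssim\|v-w\|+h^{k+1}|w|_{k+1}\lesssim\delta^{1/3}\|v\|_{X_{1/3}}.\qquad∎$$

*Proof of Theorem 3.1.* Let $r\in Q_c$. If $h_c>0$, the zero extension of $r(t)$ satisfies
$$\|r(t,\cdot+y)-r(t)\|^2_{L^2(\mathbb R^d)}\lesssim\min\{1,|y|/h_c\}\|r(t)\|^2.$$
Integration against $|y|^{-d-2/3}$ gives $\|\chi_Cr(t)\|_{H^{1/3}}\lesssim h_c^{-1/3}\|r(t)\|$. For every $h_c\ge0$, Theorem 4.1 thus implies
$$
\|(S-S_h)\chi_Cr\|_{\max}\lesssim\Big(\frac{\delta}{h_c+\sqrt\nu}\Big)^{1/3}\|r\|_I\le\Lambda^{-1/3}\|r\|_I .\tag{4.9}
$$

Let $\theta\le1$ and $\mathcal B:=\{\tilde q\in Q_c:\|\tilde q-q\|_I\le\theta\rho\}$. This set contains $\pi_cq$ by (3.4). Combining (A2), (3.1), (3.10) and (4.9) gives
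$$
j_h''(\tilde q)[r,r]\ge\big(\kappa-C(\Lambda^{-1/3}+h^{1/2}+\theta)\big)\|r\|_I^2\ge\frac\kappa2\|r\|_I^2\qquad\forall\tilde q\in\mathcal B,\ r\in Q_c,
$$
for $\Lambda$ large and $\theta,h_0$ small. So $j_h$ is strongly convex on the closed convex set $\mathcal B$ and has a unique minimizer $q_h$ there. Its variational inequality yields
$$
\frac\kappa2\|q_h-\pi_cq\|_I^2\le\big(j_h'(q_h)-j_h'(\pi_cq)\big)(q_h-\pi_cq)\le-j_h'(\pi_cq)(q_h-\pi_cq).
$$
By (2.1), the gradient at $\tilde q=\pi_cq$ equals $\alpha(\pi_cq-q)+\chi_C(\tilde z_h-z)$. Hence (3.9), (3.3) and (3.4) give
$$
\|q-q_h\|_I\le C(1+\kappa^{-1})\big(\varepsilon+\|q-\pi_cq\|_I\big)\le C(1+\kappa^{-1})(h^{1/2}+\theta^2)\rho,
$$
with $C$ independent of $\theta$. After reducing first $\theta$ and then $h_0$, the right-hand side is less than $\theta\rho$. So $q_h$ is an interior point of $\mathcal B$. It is therefore a strict local minimizer and the only stationary point in $\mathcal B$. Estimate (3.9) completes (3.5).

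In case (a), $q=-\chi_Cz/\alpha$ gives $\|q-\pi_cq\|_I\lesssim h_c^{k+1}\le(\Lambda')^{k+1}\varepsilon$, and (3.4) holds for small $h$ by (3.3). In case (b), $\pi_cq=q$. ∎

**Remark 4.4.** In the spirit of [15], one can modify the cost functional instead of the control space. Theorem 3.1 remains true for the minimization of $j_h(\tilde q)+\frac K2\|\tilde q-\pi_c\tilde q\|_I^2$ over all of $Q$, for a sufficiently large fixed $K$. Indeed, for general $r\in Q$ the bound (4.9) acquires the term $\|r-\pi_cr\|_I$, which the penalty absorbs by Young's inequality. The gradient at $\pi_cq$ is unchanged.

## 5. An example without nearby discrete minimizers

In the example, the terminal cost is what makes the continuous Hessian positive. Perturbations much shorter than $\delta$ escape this cost in the discrete problem, for the following reason.

**Lemma 5.1 (The penalty controls short waves).** Let $\pi_L$ be the $L^2$-projector onto discontinuous piecewise polynomials of degree $k$ on a shape-regular, quasi-uniform simplicial mesh of $\Omega$ of size $L\ge h$. Then
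$$
\|v-\pi_Lv\|^2\lesssim(L/\delta)^{2k+2}s_h(v,v)\qquad\forall v\in V_h .
$$

*Proof.* On each simplex of the $L$-mesh choose the polynomial $p$ of degree $k$ for which $\nabla_h^i(v-p)$ has mean zero for $0\le i\le k$. Put $d_i:=\|\nabla_h^i(v-p)\|$, so that $d_{k+1}=0$. By (T2), the continuous functions $w_i:=E\nabla_h^iv$ satisfy
$$
\|\nabla_h^iv-w_i\|+h\|\nabla_h(\nabla_h^iv-w_i)\|\lesssim h^{1/2-i}s_h(v,v)^{1/2}.
$$
Poincaré's inequality for $w_i-\nabla^ip$ on each simplex of the $L$-mesh gives
$$d_i\lesssim Ld_{i+1}+Lh^{-1/2-i}s_h(v,v)^{1/2}.$$
Iterating and using $L\ge h$ yields $d_0\lesssim L^{k+1}h^{-k-1/2}s_h(v,v)^{1/2}$. ∎

*Proof of Theorem 3.3.*

**Step 1: the problem.** Choose nonzero divergence-free fields $u_*,z_*\in C_c^\infty(\Omega)^d$. The symmetric gradient of $z_*$ is trace-free and does not vanish identically. So $z_*$ can be scaled such that
$$
\min_{x\in\Omega,\ |b|=1}2\,b\cdot\nabla z_*(x)\,b=-1 .
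$$
Let the minimum be attained at $(x_0,b_0)$. Let $U\in C^\infty([0,2])$ vanish on $[0,1]$ and be positive on $(1,2]$. Let $Z\in C_c^\infty(0,1)$ satisfy $0\le Z\le1$ and $\int_0^1Z(t)\,t^2dt\ge0.32$. With $\alpha>0$ and $T\in(1,2]$ to be chosen, set
$$
u=Uu_*,\qquad z=4\alpha Zz_*,\qquad q=-z/\alpha,\qquad\beta=3\alpha,\qquad u_0=0,\qquad u^T=u(T),
$$
$$
f=\partial_tu-\nu\Delta u+(u\cdot\nabla)u-q,\qquad u^d=u+\partial_tz+\nu\Delta z .
$$
As $u$ and $z$ have disjoint supports in time, $(q,u,z)$ is a stationary point. Moreover,
$$
\alpha^{-1}\mathcal M(v)=\alpha^{-1}\|v\|_I^2+3\|v(T)\|^2+8\int_0^1Z\,c(v,z_*,v)\,dt .\tag{5.1}
$$
The energy estimate bounds $S_h$ by a constant that depends only on $u$ on $[0,2]$. Fix $\alpha$ so large that
$$
\alpha^{-1}\|S_hr\|_I^2\le0.05\,\|r\|_I^2\qquad\forall r\in Q.\tag{5.2}
$$
Then fix $R$ so that (A1) holds and the velocity scaling satisfies (A3).

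**Step 2: the second-order condition.** Let $v=Sr$. On $(0,1)$ we have $\partial_tv+\nu Av=\mathbb Pr$, and testing with $\partial_tv$ gives $\int_0^1\|\partial_tv\|^2dt\le\|r\|_I^2$. Poincaré's inequality in time for $v(t)-t\,v(1)$ yields
$$
-8\int_0^1Z\,c(v,z_*,v)\,dt\le4\int_0^1\|v\|^2dt\le\frac8{\pi^2}\|r\|_I^2+\frac83\|v(1)\|^2 .
$$
Lemma 4.3 on $(0,2)$, with $r$ extended by zero, shows $\|v\|_{\max}^2+\nu\|\nabla v\|_{\max}^2\le C\|r\|_I^2$. So the energy identity on $(1,T)$ gives
$$
\|v(1)\|^2=\|v(T)\|^2+2\int_1^T\big(\nu\|\nabla v\|^2+c(v,u,v)-(r,v)\big)dt\le\|v(T)\|^2+C_1\sqrt{T-1}\,\|r\|_I^2,
$$
with $C_1$ independent of $\nu$ and $T$. Fix $T$ such that $1-8/\pi^2-\frac83C_1\sqrt{T-1}\ge0.1$. By (5.1), condition (A2) holds with $\kappa=\alpha/10$ for all $\nu\in(0,1]$. This proves (a).

**Step 3: short perturbations.** Let $b_1\perp b_0$ be a unit vector and let $\psi_0\neq0$ be smooth with compact support in the unit ball. Put
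$$
\psi(x):=\psi_0(x)\sin(m\,b_1\cdot x),\qquad\phi_*:=(b_1\cdot\nabla\psi)\,b_0-(b_0\cdot\nabla\psi)\,b_1 .
$$
The field $\phi_*$ is divergence-free, and the share of its $L^2$-norm in direction $b_1$ tends to zero as $m\to\infty$. We can therefore fix $m$ and a ball $B\subset\Omega$ around $x_0$ such that every translated and dilated copy $\phi$ of $\phi_*$ supported in $B$ satisfies
$$
2\,c(\phi,z_*,\phi)\le-0.95\,\|\phi\|^2 .\tag{5.3}
$$
Let $\mu\in(0,1)$ and $\ell:=\mu^2\delta$. For small $h$ we have $h\le\ell$, and $B$ contains $N\gtrsim\ell^{-d}$ disjointly supported copies $\phi_1,\dots,\phi_N$ at scale $\ell$, normalized in $L^2$. Put
$$r_i:=\mathbf 1_{(0,1)}(t)\,\phi_i,\qquad v_i:=S_hr_i,$$
so that the $r_i$ are orthonormal in $Q$.

**Step 4: one perturbation is almost extinct at time $T$.** On $I':=(\frac{1+T}2,T)$, condition (A3) gives $\sigma\ge c>0$, and therefore $\int_{I'}s_h(v_i,v_i)\,dt\lesssim1$. No force acts after time $1$, so $\|v_i(T)\|\lesssim\|v_i(t)\|$ for $t\in I'$.

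Take an auxiliary mesh of size $L$ comparable to $\mu\delta$. For small $h$, Lemma 5.1 applies and gives
$$
\|v_i(T)\|^2\lesssim\int_{I'}\|\pi_Lv_i\|^2dt+\mu^{2k+2}.
$$
For fixed $t$, the map $r\mapsto\pi_L(S_hr)(t)$ has norm $\lesssim1$ and rank $\lesssim L^{-d}$. Its Hilbert–Schmidt norm thus yields $\sum_i\|\pi_Lv_i(t)\|^2\lesssim L^{-d}$. Averaging over $i$ shows
$$
\min_i\|v_i(T)\|^2\lesssim(\ell/L)^d+\mu^{2k+2}\lesssim\mu^d .
$$
Fix $\mu$ so small that the minimizing index satisfies
$$
3\|v_i(T)\|^2\le0.05,\tag{5.4}
$$
and write $\phi,r,v$ for $\phi_i,r_i,v_i$.

**Step 5: a direction of negative curvature.** On $(0,1)$ we have $b_h=a_h$. The function $e:=tP_h\phi-v$ therefore satisfies $e(0)=0$ and
$$(\partial_te,\varphi)+a_h(e,\varphi)=t\,a_h(P_h\phi,\varphi).$$
Use (3.6), the scaling $|\phi|_j\lesssim\ell^{-j}$, and the assumptions $\sigma\le\lambda$ and $\sqrt\nu\le\lambda\delta$. They give
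$$
a_h(P_h\phi,P_h\phi)\lesssim\nu\ell^{-2}+\lambda(\delta/\ell)^{2k+2}\le\lambda^2\mu^{-4}+\lambda\mu^{-4k-4},\qquad\|\phi-P_h\phi\|\lesssim(h/\ell)^{k+1}.
$$
Since $\mu$ is fixed and $h/\delta\to0$, estimate (3.2) shows that $\max_{t\le1}\|v(t)-t\phi\|$ is arbitrarily small if $\lambda$ and $h_0$ are. By (5.3) and $4\cdot0.32\cdot0.95>1.2$, we can thus arrange that
$$8\int_0^1Z\,c(v,z_*,v)\,dt\le-1.2.$$
With (5.1), (5.2) and (5.4), this gives
$$
\alpha\|r\|_I^2+\mathcal M(S_hr)\le\alpha(1+0.05+0.05-1.2)=-0.1\,\alpha .
$$

Finally, $\|r-\pi_cr\|_I\lesssim h_c/\ell\le\lambda\mu^{-2}$. By (3.1) and (3.10), every $\tilde q$ with $\|\tilde q-q\|_I\le\theta\rho$, $\theta\le1$, satisfies
$$
j_h''(\tilde q)[\pi_cr,\pi_cr]\le-0.1\,\alpha+C\big(\lambda\mu^{-2}+h^{1/2}+\theta\big).
$$
The right-hand side is negative for small $\lambda$, $h_0$ and $\theta$. Hence no such $\tilde q\in Q_c$ is a local minimizer, which proves (b). ∎
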